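# Quadratically many holes in the spectrum of a deterministic matrix deformed by rotationally invariant noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bousseyroux and Potters have proposed short equations for the spectral edges of $\mathbf A+\sigma\mathbf B$, with $\mathbf A$ deterministic and $\mathbf B$ rotationally invariant. We ask how complicated these edges can be when $\mathbf A$ is a direct sum of copies of one $m\times m$ matrix. For every $m\ge4$ we construct a real non-normal matrix that produces, at a suitable noise level, at least $2(\lfloor m/2\rfloor-1)^2$ holes in the limiting spectrum. The same matrix works for all centred rotationally invariant ensembles with unit variance, convergent $*$-moments and a given norm bound. For Ginibre noise there are never more than $3\lceil m/2\rceil^2$ holes, so the order $m^2$ is optimal, and only $O(m)$ holes survive a fixed relative increase of $\sigma$. We also construct edge singularities $y^2=x^k$ with $k\sim\frac34m^2$.

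---

In the Hermitian setting, the topology of a free sum is tightly controlled. If two compactly supported measures have supports with $n_1$ and $n_2$ components, the support of their free convolution has fewer than $2n_1n_2$ (see [3], which extends work of Moreillon and Schnelli). For a fixed noise, the number of gaps is thus at most linear in the number of distinct eigenvalues of $\mathbf A$. Linear bounds also hold in two neighbouring planar problems: a smooth rational lemniscate of degree $m$ has at most $m$ ovals, and the connectivity of a quadrature domain is at most linear in its order [14].

For non-Hermitian sums, the study of the edges in free probability goes back to Biane and Lehner [5, 15]. Detailed results are available for Ginibre, elliptic and bi-invariant noise [4, 18, 20]. For Ginibre noise, Alt and Krüger [2] classified the edge singularities and showed that all of them occur. Bousseyroux and Potters [6] used the replica method to derive two types of boundary equation for arbitrary rotationally invariant noise. Their boundary of type 1 is

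$$
z=x+\mathcal R_2(0,\mathfrak g_A(x)),\qquad h_A(x)\,\partial_\alpha\mathcal R_1(0,\mathfrak g_A(x))=1 .\tag{1}
$$

Here $\tau$ is the normalized trace, $\mathfrak g_A(x)=\tau((x-A)^{-1})$ and $h_A(x)=\tau(|x-A|^{-2})$. We only need the principal determinations of the transforms of the noise. Following [7, Result 4], we define them by

$$
\mathcal R_2(0,\beta)=y-\frac1\beta,\qquad \partial_\alpha\mathcal R_1(0,\beta)=\frac1{|\beta|^2}-\frac1{h_{\sigma\mathbf B}(y)},\qquad \beta=\mathfrak g_{\sigma\mathbf B}(y),\tag{2}
$$

in the large-$N$ limit, for $y$ near infinity, and by continuity at $\beta=0$.

One might hope that equations as simple as (1) would also yield a linear bound on the topology of the spectrum. We show that this fails for every noise in a large class, and we find the correct order of growth for Ginibre noise. We are not aware of an earlier superlinear example.

We call a sequence $\mathbf B$ of $N\times N$ random matrices **$K$-admissible** if:

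- $\mathbf B$ and $\mathbf U\mathbf B\mathbf U^*$ have the same law for every unitary $\mathbf U$;
- $\|\mathbf B\|\le K$ with probability tending to one;
- the $*$-moments of $\mathbf B$ converge in probability to those of an operator $b$ with $\tau(b)=0$ and $\tau(bb^*)=1$.

After centring and scaling, all five model ensembles of [6] are admissible.

Given an $m\times m$ matrix $A$, we put $\mathbf A=A\otimes\mathbf 1_{N/m}$ and let $N\to\infty$ along multiples of $m$. We denote by $\rho$ any weak limit point of the mean eigenvalue distribution of $\mathbf A+\sigma\mathbf B$. When the limiting spectral distribution exists, as is assumed in [6], it equals $\rho$. A **hole** is a bounded connected component of the complement of the closed support of $\rho$.

## 1. Main results

Our main result is proved in Section 3.1.

**Result 1.** *Let $m\ge4$, $d=\lfloor m/2\rfloor-1$ and $K\ge1$. There exist $\sigma>0$ and a real $m\times m$ matrix $A$ with simple eigenvalues such that, for every $K$-admissible $\mathbf B$, the limiting spectrum of $\mathbf A+\sigma\mathbf B$ has at least $2d^2$ holes. The boundaries of these holes satisfy (1).*

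**Remarks.**

- The holes lie in $2d^2$ disjoint discs that do not depend on $\mathbf B$. Their number does not come from the multivaluedness of the transforms, since only the principal determinations are involved.
- The roles of the two matrices can be exchanged. Taking $\mathbf B=\mathbf U\mathbf D\mathbf U^*$ with $\mathbf U$ Haar distributed, the single ensemble $\mathbf U^*\mathbf A\mathbf U$ creates these holes when added to $\sigma\mathbf D$. Here $\mathbf D$ is any deterministic sequence, Hermitian or not, that satisfies the last two admissibility conditions.
- Our matrix $A$ is far from normal. We claim no superlinear lower bound for normal $A$.

The next result, proved in Appendix A.2, limits what any construction can achieve for Ginibre noise. We set $h_A=+\infty$ at the eigenvalues of $A$.

**Result 2.** *Let $A$ be a square matrix whose minimal polynomial has degree at most $m$, and let $\sigma>0$. Let $\mathcal D$ be the set of bounded components of $\{h_A<\sigma^{-2}\}$. For $D\in\mathcal D$, define $\sigma_D>\sigma$ by $\sigma_D^{-2}=\min_Dh_A$. Then*

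$$
\#\mathcal D\le3\lceil m/2\rceil^2\tag{3}
$$

*and*

$$
\sum_{D\in\mathcal D}\Bigl(1-\frac{\sigma^2}{\sigma_D^2}\Bigr)\le m-1 .\tag{4}
$$

**Remarks.**

- For Ginibre noise the limiting distribution exists [18], and its support is the closure of $\{h_A>\sigma^{-2}\}$ [20]. Off the eigenvalues, $h_A$ is subharmonic and has no local maximum, so $\mathcal D$ is exactly the set of holes. For $m\geq4$, the largest number $\mathcal N(m)$ of holes that an $m\times m$ matrix can produce with Ginibre noise therefore satisfies
$$
2(\lfloor m/2\rfloor-1)^2\le\mathcal N(m)\le3\lceil m/2\rceil^2 .
$$
We do not determine the asymptotic constant between $1/2$ and $3/4$.
- For every admissible bi-invariant noise, (1) reduces to the same curve $h_A=\sigma^{-2}$ [6].
- A quadratic bound with a worse constant follows from Harnack's theorem. Bounds of that kind were obtained for pseudospectra of rectangular matrices in [8].
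- For Ginibre noise, $\sigma_D$ is the level at which the hole $D$ is completely filled. By (4), at most $(m-1)(1+\delta)/\delta$ holes are not completely filled when $\sigma^2$ is multiplied by $1+\delta$. For $m\ge4$, the right side of (4) cannot be lowered below $m-2$; see the remarks after Proposition 4.

The quadratic complexity can also be concentrated at one point, as we prove in Section 3.2.

**Result 3.** *Let $m\ge4$, $d=\lfloor m/2\rfloor-1$ and $2\le k\le3d^2+2d-1$. For every admissible $\mathbf B$, there exist an $m\times m$ matrix $A$, a level $\sigma>0$ and real-analytic local coordinates $(x,y)$ centred at a point of $\mathbb C$ with the following property. Near that point, the region $y^2<x^k$ is disjoint from $\operatorname{supp}\rho$, and the curve $y^2=x^k$ lies in $\partial\operatorname{supp}\rho$.*

**Remarks.**

- The existence proof of [2] concerns Ginibre noise, and it enlarges the dimension of the deformation each time the order is raised. Here a matrix of size $O(\sqrt k)$ suffices, for any admissible noise.
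- For Ginibre noise the order $m^2$ is again optimal. If $h_A-\sigma^{-2}$ has type $y^2-x^k$ at a point, then $k-1$ is the Milnor number of an isolated singularity of a plane curve of degree at most $2m$. Bézout's theorem gives $k-1\le(2m-1)^2$.

Section 2 introduces a family of matrices for which (1) can be proved for all admissible ensembles. Section 3 selects the examples within this family.

## 2. Model matrices

**Definition 1 (Bordered matrix).** For an $(m-1)\times(m-1)$ matrix $C$, a vector $v\in\mathbb C^{m-1}$ and $\sigma>0$, put

$$
A=\begin{pmatrix}0&0\\ \sqrt m\,v/\sigma&C\end{pmatrix},\qquad A_0=\begin{pmatrix}0&0\\0&C\end{pmatrix},\qquad f(z)=\frac1z(z-C)^{-1}v .
$$

Inverting the block triangular matrix $z-A$ gives

$$
\mathfrak g_A=\mathfrak g_{A_0},\qquad h_A=h_{A_0}+\sigma^{-2}\|f\|^2 .\tag{5}
$$

**Proposition 2.** *Fix $K$, $C$, $v$ and a bounded open set $\Omega$ whose closure contains no eigenvalue of $A_0$. There is $\sigma_0>0$ such that, for $\sigma\le\sigma_0$ and every $K$-admissible $\mathbf B$, there is a function $H$, real analytic near $\overline\Omega$, with the following properties.*

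*(a) As $\sigma\to0$, $H\to\|f\|^2$ on $\overline\Omega$ together with all derivatives, uniformly in $\mathbf B$. This convergence and the threshold $\sigma_0$ are locally uniform in $(C,v)$. The function $H$ and its derivatives depend continuously on $(C,v)$.*

*(b) The set $\Omega_-=\{z\in\Omega:H(z)<1\}$ is disjoint from $\operatorname{supp}\rho$, and $\Omega\cap\partial\Omega_-\subset\operatorname{supp}\rho$. In particular, each component of $\Omega_-$ with closure in $\Omega$ is a hole.*

*(c) Each $z\in\Omega$ equals $x+\mathcal R_2(0,\mathfrak g_A(x))$ for a unique $x$ near $z$, and $H(z)=1$ if and only if (1) holds.*

**Remarks.**

- The proof is in Appendix A.1. The border reduces the characteristic polynomial to that of a single-ring matrix, even when $\mathbf B$ is not bi-invariant.
- To leading order, the edge equation sees only the mean and the variance of $\mathbf B$. This mirrors the universality with respect to $\mathbf A$ of the boundaries of type 2 in [6].
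- Curves of the form $\|f\|=1$, with $f$ a vector of rational functions, are the generalized lemniscates of Putinar [16].

We next describe a class of equations that this model can approximate.

**Definition 3 (Realizable form).** Let $\mathcal P_n$ be the real vector space of polynomials $\sum_{j,k=0}^nc_{jk}\bar z^jz^k$ with Hermitian coefficient matrix $(c_{jk})$. It has dimension $(n+1)^2$. We call $F\in\mathcal P_n$ *realizable* if the coefficient matrix of $F+4|z|^2$ is positive definite. This is an open condition.

From now on, $n=m-2\ge2$ and $\Omega=\{1/2<|z|<2\}$. Let $F$ be realizable, and let $S$ be the positive square root of the coefficient matrix of $F+4|z|^2$. With $\xi(z)=(1,z,\dots,z^n)^T$, we have $F+4|z|^2=\|S\xi(z)\|^2$. For $\ell>2^{n+1}$, let $J$ be the matrix of the map $(\xi_0,\dots,\xi_n)\mapsto(\xi_1,\dots,\xi_n,\ell\xi_0)$, and set

$$
C=SJS^{-1},\qquad v=\tfrac\ell2\,S\,(0,\dots,0,1)^T.\tag{6}
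$$

The eigenvalues of the bordered matrix $A$ are $0$ and the $(n+1)$-th roots of $\ell$. They are simple and lie outside $\overline\Omega$. If $F$ has real coefficients, then $A$ is real.

**Proposition 4.** *For the data (6), put $\Psi=4|z|^2(H-1)$. Fix $K$, an integer $j\ge0$ and a compact set of realizable forms. By taking $\ell$ large and then $\sigma$ small, one can make $\|\Psi-F\|_{C^j(\overline\Omega)}$ arbitrarily small, uniformly over this set and over all $K$-admissible $\mathbf B$.*

**Remarks.**

- Take $F+4|z|^2=L^2|z^n-1|^2+\varepsilon\|\xi(z)\|^2$, with $L$ large and $\varepsilon$ small. Then take $\ell$ large and $\sigma$ small. By (5) and (7) below, $\sigma^2h_A$ is arbitrarily small at the $n$-th roots of unity and exceeds $1$ on small circles around them. The sum in (4) then exceeds any given number below $m-2$.

*Proof.* We have $(z-J)\xi(z)=(z^{n+1}-\ell)(0,\dots,0,1)^T$. Therefore

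$$
f(z)=\frac{\ell\,S\xi(z)}{2z(z^{n+1}-\ell)},\qquad \|f(z)\|^2=\frac{1+F(z)/(4|z|^2)}{|1-z^{n+1}/\ell|^2}.\tag{7}
$$

As $\ell\to\infty$, the denominator tends to $1$ on $\overline\Omega$ with all derivatives. For fixed $\ell$, the data (6) depend continuously on $F$, so Proposition 2(a) completes the proof. ∎

## 3. Examples

Both examples are perturbations of a double circle. Perturbing a double curve is a classical device in real algebraic geometry. Our first example is modelled on the curve $(y-x^d)^2=y^{2d}$, familiar from the search for high-order singularities on plane curves [10]. The obstacle here is the positivity required by Definition 3, and the following observation removes it. We write $s=|z|^2$ and $\eta=1/(2n)$.

**Proposition 5.** *The form $F_0=(s-1)^2(1+\eta s)^{n-2}\in\mathcal P_n$ is realizable.*

*Proof.* Its coefficient matrix is diagonal. Put $w_j=\binom{n-2}j\eta^j$, with $w_j=0$ outside $0\le j\le n-2$. The coefficient of $s^j$ is $c_j=w_j-2w_{j-1}+w_{j-2}$. Thus $c_0=1$ and $c_1+4\ge2$. For $2\le j\le n$, we have $w_{j-2}>0$ and $2w_{j-1}\le2(n-2)\eta\,w_{j-2}<w_{j-2}$, so $c_j>0$. ∎

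Note that $d=\lfloor n/2\rfloor$. Up to a positive factor of degree at most one in $s$, the form $F_0$ is a square:

$$
F_0=(1+\eta s)^{n-2d}\gamma_0^2,\qquad \gamma_0(s)=(s-1)(1+\eta s)^{d-1}\in\mathcal P_d .
$$

### 3.1 Necklace

**Proposition 6.** *For small $\varepsilon>0$, put $s_j=1+j\varepsilon^2$. The form*

$$
F_\varepsilon=(1+\eta s)^{n-2d}\bigl(\gamma_0(s)-\varepsilon\operatorname{Re}z^d\bigr)^2+\varepsilon^2\prod_{j=1}^d(s-s_j)^2
$$

*is realizable and nonnegative, and it has exactly $2d^2$ zeros, all in $\Omega$.*

**Remarks.**

- The first term vanishes on a curve that oscillates $d$ times around the unit circle. Each oscillation crosses each of the $d$ circles $s=s_j$ twice.

*Proof.* The form lies in $\mathcal P_n$ and tends to $F_0$ as $\varepsilon\to0$, so it is realizable for small $\varepsilon$. It vanishes at $z=\sqrt s\,e^{i\theta}$ exactly when, for some $j$,

$$
s=s_j,\qquad \cos d\theta=\frac{\gamma_0(s_j)}{\varepsilon s_j^{d/2}} .
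$$

The right side of the second equation is $O(\varepsilon)$. Hence there are $2d$ solutions for each $j$. ∎

*Proof of Result 1.* Fix $\varepsilon$ as above. Choose disjoint closed discs in $\Omega$ centred at the $2d^2$ zeros. For small $\delta>0$, the form $F=F_\varepsilon-\delta$ is realizable, negative at the centres and positive on the boundary circles. It has real coefficients.

By Proposition 4, we can choose $\ell$ and $\sigma$ so that $H-1$ has the same signs, for every $K$-admissible $\mathbf B$. Each disc then contains in its interior a component of $\Omega_-$. By Proposition 2(b) this component is a hole, and by Proposition 2(c) its boundary satisfies (1). ∎

### 3.2 Needle

We now replace $\gamma_0$ by a generic nearby form.

**Proposition 7.** *Let $\kappa=3d^2+2d$. There exist a realizable $F_*\in\mathcal P_n$ and real-analytic coordinates $(X,Y)$ centred at a point of $\Omega$ such that $F_*=Y^2$. Moreover, there exist $G_0,\dots,G_{\kappa-1}\in\mathcal P_n$ with $G_j(X,0)=X^j+O(X^\kappa)$.*

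*Proof.* Treat $z$ and $\bar z$ as independent variables. The forms defining a nonsingular curve of bidegree $(d,d)$ in $\mathbb P^1\times\mathbb P^1$ make up a nonempty Zariski-open set, and such curves are irreducible. Since $\mathcal P_d$ is a real form of the space of all forms of this bidegree, we can choose an irreducible $\gamma\in\mathcal P_d$ of exact bidegree $(d,d)$ arbitrarily close to $\gamma_0$.

Then $F_*=(1+\eta s)^{n-2d}\gamma^2$ is realizable. The functions $X=\arg z$ and $Y=(1+\eta s)^{(n-2d)/2}\gamma$ are coordinates near an arc of $\{\gamma=0\}$ close to the unit circle.

By irreducibility, a form $G\in\mathcal P_{2d}$ vanishes on this arc if and only if $G\in\gamma\mathcal P_d$. The analytic functions $G(X,0)$ therefore form a space of dimension $(2d+1)^2-(d+1)^2=\kappa$. The Wronskian of a basis is not identically zero. Translate $X$ so that it is nonzero at $X=0$. The Taylor coefficients of orders $0,\dots,\kappa-1$ can then be prescribed freely. ∎

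*Proof of Result 3.* Work in a fixed small box around $X=Y=0$. If an analytic function $\Psi$ is close to $Y^2$ in $C^{k+2}$, the equation $\partial_Y\Psi=0$ has a unique solution $Y=Y_\Psi(X)$. Put $V_\Psi(X)=\Psi(X,Y_\Psi(X))$. Let $\mathcal J(\Psi)\in\mathbb R^{k+1}$ list the Taylor coefficients of $V_\Psi$ at $0$ up to order $k$. The map $\mathcal J$ is continuous for the $C^{k+2}$ topology.

For $a\in\mathbb R^{k+1}$, let $F^a=F_*+\sum_{j=0}^ka_jG_j$. Since $Y_{F^a}=O(|a|)$, we have

$$
V_{F^a}(X)=\sum_{j=0}^ka_jG_j(X,0)+O(|a|^2),
$$

with all derivatives in $X$. As $k<\kappa$, this gives $\mathcal J(F^a)=a+O(|a|^2)$. Choose $r>0$ such that $F^a$ is realizable and $|\mathcal J(F^a)-a|\le r/4$ for $|a|\le r$.

By Proposition 4, there are $\ell$ and $\sigma$ for which the associated functions $\Psi^a$ satisfy $|\mathcal J(\Psi^a)-a|\le r/2$ on this ball. The continuous map

$$
a\longmapsto a-\mathcal J(\Psi^a)+(0,\dots,0,-r/2)
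$$

sends the ball into itself, so it has a fixed point by Brouwer's theorem. At that point, $V_{\Psi^a}(X)=-\frac r2X^k+O(X^{k+1})$, which equals $-x^k$ for an analytic coordinate $x=x(X)$.

Taylor's formula gives $\Psi^a=V_{\Psi^a}+(Y-Y_{\Psi^a})^2E$ with $E$ analytic and positive. With $y=(Y-Y_{\Psi^a})\sqrt E$, we obtain $\Psi^a=y^2-x^k$. The conclusion follows from Proposition 2(b). ∎

## References

[1] H. Alexander, D. Hoffman, R. Osserman, Area estimates for submanifolds of Euclidean space, *Symposia Math.* 14 (1974).

[2] J. Alt, T. Krüger, Brown measures of deformed $L^\infty$-valued circular elements, arXiv:2409.15405.

[3] S. Belinschi, H. Bercovici, C.-W. Ho, On the support of free convolutions, arXiv:2408.06573.

[4] H. Bercovici, P. Zhong, The Brown measure of a sum of two free random variables, one of which is R-diagonal, arXiv:2209.12379.

[5] P. Biane, F. Lehner, Computation of some examples of Brown's spectral measure in free probability, *Colloq. Math.* 90 (2001).

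[6] P. Bousseyroux, M. Potters, Spectral boundaries of deterministic matrices deformed by rotationally invariant random non-Hermitian ensembles, arXiv:2602.16878.

[7] P. Bousseyroux, M. Potters, R-transforms for non-Hermitian matrices: a spherical integral approach, arXiv:2601.09360.

[8] J. V. Burke, A. S. Lewis, M. L. Overton, Pseudospectral components and the distance to uncontrollability, *SIAM J. Matrix Anal. Appl.* 26 (2004).

[9] A. Degtyarev, V. Kharlamov, Topological properties of real algebraic varieties: du côté de chez Rokhlin, *Russian Math. Surveys* 55 (2000).

[10] S. M. Gusein-Zade, N. N. Nekhoroshev, Singularities of type $A_k$ on plane curves of a chosen degree, *Funct. Anal. Appl.* 34 (2000).

[11] A. Guionnet, M. Krishnapur, O. Zeitouni, The single ring theorem, *Ann. of Math.* 174 (2011).

[12] U. Haagerup, F. Larsen, Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras, *J. Funct. Anal.* 176 (2000).

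[13] C.-W. Ho, P. Zhong, Deformed single ring theorems, *J. Funct. Anal.* 288 (2025); arXiv:2210.11147.

[14] S.-Y. Lee, N. Makarov, Topology of quadrature domains, *J. Amer. Math. Soc.* 29 (2016).

[15] F. Lehner, On the computation of spectra in free probability, *J. Funct. Anal.* 183 (2001).

[16] M. Putinar, Notes on generalized lemniscates, *Oper. Theory Adv. Appl.* 157 (2005).

[17] W. Rudin, *Function Theory in the Unit Ball of $\mathbb C^n$*, Springer, 1980.

[18] P. Śniady, Random regularization of Brown spectral measure, *J. Funct. Anal.* 193 (2002).

[19] D. Voiculescu, Limit laws for random matrices and free products, *Invent. Math.* 104 (1991).

[20] P. Zhong, Brown measure of the sum of an elliptic operator and a free random variable in a finite von Neumann algebra, arXiv:2108.09844.

## A. Appendices

### A.1 Proof of Proposition 2

We use the single ring theorem [11] in the following form, which combines [13, Theorem 1.2] with [12, Theorem 4.4].

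> Let $\Sigma$ be uniformly bounded deterministic nonnegative diagonal matrices whose eigenvalue distributions converge to $\mu$, and let $U$ be Haar unitary. The eigenvalue distribution of $U\Sigma$ converges weakly in probability to a deterministic measure $\nu$, which depends only on $\mu$ and satisfies $\max\{|w|^2:w\in\operatorname{supp}\nu\}=\int x^2\,d\mu(x)$.

The case $\mu=\delta_0$ is excluded in [13], but it follows from Weyl's inequality $\sum|\lambda_i(U\Sigma)|^2\le\operatorname{Tr}\Sigma^2$.

Replacing $\mathbf B$ by $0$ on the event $\|\mathbf B\|>K$ affects neither admissibility nor $\rho$. We may therefore assume $\|\mathbf B\|\le K$. Let $R(z)=(z-A_0)^{-1}$, and take $\sigma$ so small that $\sigma K\|R\|\le1/2$ near $\overline\Omega$. Let $e$ be the first basis vector of $\mathbb C^m$, put $p=ee^*$, and regard $v$ and $f(z)$ as vectors in $e^\perp$. Then $A=A_0+\sigma^{-1}\sqrt m\,ve^*$.

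**Reduction to a single ring.** The resolvent $\mathbf W(z)=(z-A_0\otimes\mathbf 1-\sigma\mathbf B)^{-1}$ exists and is uniformly bounded near $\overline\Omega$. Sylvester's determinant identity gives

$$
\det(z-\mathbf A-\sigma\mathbf B)=\frac{\det(\mathbf 1-\mathbf T(z))}{\det\mathbf W(z)},\qquad \mathbf T(z)=\frac{\sqrt m}\sigma(e^*\otimes\mathbf 1)\mathbf W(z)(v\otimes\mathbf 1),\tag{8}
$$

where $\mathbf T(z)$ has size $N'=N/m$.

For $U\in\mathrm U(N')$, the unitary $U\oplus\mathbf 1$ commutes with $A_0\otimes\mathbf 1$. Conjugating $\mathbf B$ by it preserves the law of $\mathbf B$ and changes $\mathbf T(z)$ into $U\mathbf T(z)$. Hence

$$
\mathbf T(z)\ \text{and}\ U\mathbf T(z)\ \text{have the same law.}\tag{9}
$$

By asymptotic freeness [19], the pair $(M_m(\mathbb C)\otimes\mathbf 1,\mathbf B)$ converges in $*$-moments, in probability, to a $*$-free pair $(M_m(\mathbb C),b)$. The Neumann series for $\mathbf W$ converges uniformly in $N$. The singular value distribution of $\mathbf T(z)$ therefore converges in probability to that of

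$$
t(z)=\frac{\sqrt m}\sigma\,p\,(z-A_0-\sigma b)^{-1}ve^*,
$$

taken in the corner algebra with unit $p$ and trace $m\tau$. We define

$$
H(z)=m\,\tau\bigl(t(z)t(z)^*\bigr).
$$

This is the squared norm of a holomorphic function with values in a Hilbert space, so it is real analytic and subharmonic.

**Proof of (a).** Since $e^*R(z)=z^{-1}e^*$ and $e^*v=0$, the resolvent identity gives

$$
t(z)=\sqrt m\;p\,b\,\bigl(1-\sigma R(z)b\bigr)^{-1}f(z)e^* .
$$

This expression is continuous in $(C,v)$. It differs from $\sqrt m\,pbf(z)e^*$ by $O(\sigma)$ in norm near $\overline\Omega$, with a constant that is uniform in $b$ and locally uniform in $(C,v)$. Cauchy's estimates extend both statements to derivatives in $z$. Finally, freeness and $\tau(b)=0$ give

$$
m^2\tau(p\,b\,ff^*b^*)=m^2\tau(p)\,\tau(ff^*)\,\tau(bb^*)=\|f\|^2 .
$$

**Proof of (b).** Apply (9) with $U=e^{i\theta}\mathbf 1$ and average over $\theta$. Jensen's formula yields

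$$
\varphi_N(z):=\mathbb E\,\frac1{N'}\log|\det(\mathbf 1-\mathbf T(z))|=\mathbb E\,\frac1{N'}\sum_i\log^+|\lambda_i(\mathbf T(z))| .
$$

These functions are nonnegative and uniformly bounded on $\Omega$.

Now apply (9) with an independent Haar unitary. The eigenvalues of $\mathbf T(z)$ have the law of those of $U\Sigma$, where $\Sigma$ contains the singular values of $\mathbf T(z)$ and is independent of $U$. Condition on $\Sigma$, along subsequences on which its distribution converges almost surely. The single ring theorem then gives

$$
\varphi_N(z)\to\varphi(z)=\int\log^+|w|\,d\nu_z(w),
$$

where the support of $\nu_z$ has outer radius $\sqrt{H(z)}$. In particular,

$$
\varphi(z)=0\iff H(z)\le1.\tag{10}
$$

The function $\log|\det\mathbf W|$ is harmonic on $\Omega$. By (8), the mean eigenvalue distribution of $\mathbf A+\sigma\mathbf B$ thus equals $\Delta\varphi_N/(2\pi m)$ on $\Omega$, in the sense of distributions. Fubini's theorem applies because the logarithm defining $\varphi_N$ is bounded above and has nonnegative mean. By dominated convergence,

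$$
\rho=\frac{\Delta\varphi}{2\pi m}\quad\text{on }\Omega .
$$

By (10), $\rho$ vanishes on the open set $\Omega_-$.

Let $z_0\in\Omega\cap\partial\Omega_-$, and suppose that $\rho$ vanishes on a disc $D\subset\Omega$ centred at $z_0$. By Weyl's lemma, $\varphi$ agrees almost everywhere on $D$ with a harmonic function. That function vanishes on the nonempty open set $D\cap\Omega_-$, hence on all of $D$. By (10) and continuity, $H\le1$ on $D$. Since $H(z_0)=1$, the maximum principle forces $H\equiv1$ on $D$. This contradicts $D\cap\Omega_-\ne\emptyset$.

**Proof of (c).** This step uses Haagerup's centred resolvent expansion, as in [15]. The function $\mathcal R_2(0,\beta)$ is the ordinary $R$-transform of $\sigma b$. For small $\sigma$ it is holomorphic and $O(\sigma^2)$ on any fixed bounded set. Since $\mathfrak g_A=\mathfrak g_{A_0}$ does not depend on $\sigma$, the contraction principle gives the existence and local uniqueness of $x$.

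Put

$$
\beta=\mathfrak g_A(x),\quad \chi=\partial_\alpha\mathcal R_1(0,\beta),\quad c=\sigma b-\mathcal R_2(0,\beta),\quad \zeta=c(1-\beta c)^{-1},
$$

and write $\|\zeta\|_2^2=\tau(\zeta\zeta^*)$. With $y$ as in (2), we have $(y-\sigma b)^{-1}=\beta(1+\beta\zeta)$. Taking the trace and the squared $L^2$ norm gives

$$
\tau(\zeta)=0,\qquad \|\zeta\|_2^{-2}=\chi^{-1}-|\beta|^2.\tag{11}
$$

Both identities extend by continuity to $\beta=0$.

Let $Q=R(x)-\beta$. Then $\tau(Q)=0$ and $\|Q\|_2^2=h_{A_0}(x)-|\beta|^2$. We also have

$$
z-A_0-\sigma b=x-A_0-c,\qquad 1-R(x)c=(1-Q\zeta)(1-\beta c).
$$

Consequently $(z-A_0-\sigma b)^{-1}=R(x)+R(x)\zeta(1-Q\zeta)^{-1}R(x)$, and

$$
t(z)=\frac{\sqrt m}\sigma\sum_{j\ge0}p\,\zeta(Q\zeta)^jf(x)e^* .
$$

The series converges in norm because $\|\zeta\|=O(\sigma)$. By freeness its summands are orthogonal, and the $j$-th has squared $L^2$ norm $m^{-2}\|f(x)\|^2\|\zeta\|_2^{2j+2}\|Q\|_2^{2j}$. Using (5) and (11), we obtain

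$$
H(z)=\frac{\sigma^{-2}\|f(x)\|^2}{\|\zeta\|_2^{-2}-\|Q\|_2^2}=\frac{h_A(x)-h_{A_0}(x)}{\chi^{-1}-h_{A_0}(x)} .
$$

Thus $H(z)=1$ exactly when $\chi h_A(x)=1$. ∎

### A.2 Proof of the second result

Let $q$ be the minimal polynomial of $A$. We may assume that it has degree $m$. Put $\Phi(z)=\sigma(z-A)^{-1}$ and $u=\|\Phi\|_2^2=\sigma^2h_A$, using the inner product $\langle X,Y\rangle=\tau(XY^*)$. The matrix polynomial $q\Phi$ has degree $m-1$, and it has no zero because $q$ is minimal.

We may also assume that $1$ is a regular value of $u$. Indeed, take finitely many elements of $\mathcal D$. For $\sigma'>\sigma$ close to $\sigma$, each of them contains a component for the level $\sigma'$ with the same minimum of $h_A$. By Sard's theorem, we can let $\sigma'\downarrow\sigma$ through regular levels.

**The quadratic bound.** We use the Petrovsky–Comessatti inequality (see [9]): a nonsingular real projective surface $\mathcal X$ satisfies $\chi(\mathcal X(\mathbb R))\le h^{1,1}(\mathcal X)$. In this paragraph and the next three, $\chi$ is the Euler characteristic.

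Let $r=\lceil m/2\rceil$, and consider

$$
F=(1+|z|^2)^{2r-m}\,|q|^2(u-1)\in\mathcal P_{2r}.
$$

The function $F/(1+|z|^2)^{2r}$ is smooth on the Riemann sphere. It is negative at infinity, positive at the eigenvalues of $A$, and has $0$ as a regular value. The surface with boundary $Z=\{F\le0\}$ has $\#\mathcal D+1$ components. By the maximum principle, each component of its complement contains an eigenvalue, so there are at most $m$ of them. Alexander duality gives

$$
\chi(Z)\ge\#\mathcal D+2-m.\tag{12}
$$

A small generic perturbation of $F$ in $\mathcal P_{2r}$ preserves the topology of $Z$ and makes the complex curve $F(z,z')=0$ nonsingular in $\mathbb P^1\times\mathbb P^1$, where $z'$ replaces $\bar z$. This curve has bidegree $(2r,2r)$ and genus $(2r-1)^2$. Let $\mathcal X$ be the double cover $w^2=-F(z,z')$, with real structure $(z,z',w)\mapsto(\bar z',\bar z,\bar w)$. Its real part is the double of $Z$, so $\chi(\mathcal X(\mathbb R))=2\chi(Z)$.

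The complex surface has Euler characteristic $6+2(2r-1)^2$. Its structure sheaf pushes forward to $\mathcal O\oplus\mathcal O(-r,-r)$, so $h^{0,1}=0$ and $h^{0,2}=(r-1)^2$. Therefore

$$
h^{1,1}=4+2(2r-1)^2-2(r-1)^2=6r^2-4r+4 .
$$

Together with (12), this gives $\#\mathcal D\le3r^2-2r+m\le3r^2$, which is (3).

**The weighted bound.** The positive measure $\lambda=\frac1{4\pi}\Delta\log\|q\Phi\|_2^2$ has total mass $m-1$. For $D\in\mathcal D$, the polynomial $q$ has no zero in $\overline D$, and $u=1$ on $\partial D$. Green's formula gives

$$
\lambda(D)=\frac1{4\pi}\int_{\partial D}\partial_\nu u\,|dz|,
$$

where $\partial_\nu$ is the outward normal derivative. It suffices to show that $\lambda(D)\ge1-u(z_0)$ for every $z_0\in D$. This is an area bound for holomorphic curves in a ball, of the kind proved in [1]. We include a short proof.

Let $a=\Phi(z_0)$, and let $\phi_a$ be the standard automorphism of the unit ball that sends $a$ to $0$. By [17, Theorem 2.2.2],

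$$
\psi:=\|\phi_a\circ\Phi\|_2^2=1-\frac{(1-u(z_0))(1-u)}{|1-\langle\Phi,a\rangle|^2}.
$$

The function $\frac12\log\psi$ is subharmonic, vanishes on $\partial D$, and is at most $\log|z-z_0|+O(1)$ near $z_0$. Hence $\frac12\log\psi\le-G$, where $G$ is the Green function of $D$ with pole at $z_0$.

Comparing normal derivatives gives $\frac1{4\pi}\partial_\nu\psi\,|dz|\ge d\omega$, where $\omega$ is harmonic measure seen from $z_0$. On $\partial D$ we have $\partial_\nu\psi=(1-u(z_0))\,\partial_\nu u/|1-\langle\Phi,a\rangle|^2$. It follows that

$$
\lambda(D)\ge\frac1{1-u(z_0)}\int_{\partial D}|1-\langle\Phi,a\rangle|^2\,d\omega\ge1-u(z_0),
$$

where the last step uses the subharmonicity of the integrand. Choosing $z_0$ to minimize $u$ in each $D$ and summing over $\mathcal D$ proves (4). ∎
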